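# The Nearest-Neighbor Conditional Two-Sample Test with Any Number of Neighbors: A Sharp Central Limit Theorem and an Edgeworth Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when, and how fast, the studentized $K$-nearest-neighbor statistic for comparing two conditional distributions becomes Gaussian under the null hypothesis. Chatterjee, Niu, and Bhattacharya proved its asymptotic normality for $K=o(n^{1/44})$, assuming $4+\delta$ moments of the kernel. We show that, for every non-atomic covariate distribution, it is asymptotically standard normal if and only if $K=o(n)$. Two moments suffice, and this exponent cannot be lowered. Under four moments we prove a one-term Edgeworth expansion with remainder $O(K/n+n^{-1/2})$, uniformly in $1\le K\le n-1$ and without smoothness or Cramér-type conditions. It follows that the Kolmogorov distance to the Gaussian has exact order $\sqrt{K/n}$ once $K$ exceeds a constant, while the level error of the two-sided test is only $O(K/n+n^{-1/2})$. We also find the detection threshold against mixture alternatives and extend the error bounds to the derandomized test.

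## 1. Introduction

Given i.i.d. copies $(X_1,Y_1,Z_1),\dots,(X_n,Y_n,Z_n)$ of two responses $X,Y$ and a covariate $Z$, the conditional two-sample problem asks for a test of
$$H_0:\ P_{X|Z}=P_{Y|Z}\quad\text{almost surely}.$$
Checking the calibration of a classifier, comparing two regression models, and validating an emulator against a simulator can all be put in this form.

Chatterjee, Niu, and Bhattacharya [2] proposed a test that estimates the expected conditional maximum mean discrepancy (ECMMD) by averaging a kernel over the $K$-nearest-neighbor ($K$-NN) graph of the covariates. Their main result [2, Theorem 4.3] states that the studentized estimate $T_n$ converges to $N(0,1)$ under $H_0$, provided $K=o(n^{1/44})$ and the kernel has $4+\delta$ moments on the diagonal.

This range is far from the one in which the test is used. One has $n^{1/44}<2$ for all $n<2^{44}$, whereas the experiments in [2] take, for example, $K=25$ with $n=100$. They find that the level remains accurate and that the power grows with $K$. We therefore ask how large $K$ may be, and how the error of the Gaussian approximation depends on it.

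### 1.1. Summary of Results

Our results concern the statistic of [2] without modification, under weaker assumptions.

- $T_n\to N(0,1)$ in distribution **if and only if** $K=o(n)$ (Theorem 3.1). The equivalence holds for each admissible null distribution. It needs only two moments of the kernel, and no smaller exponent suffices (Proposition 3.2).
- Under four moments, $T_n$ has a one-term Edgeworth expansion with remainder $O(K/n+n^{-1/2})$ for all $1\le K\le n-1$ (Theorem 3.3). The responses may be discrete, and the covariate need not have a density.
- The Kolmogorov distance between $T_n$ and $N(0,1)$ lies between two constant multiples of $\sqrt{K/n}$ for all $K_0\le K\le n-1$. When $Z$ has a density, we identify the asymptotic constant (Theorem 3.4).
- The leading error cancels in the two-sided test, whose level is $\alpha+O(n^{-1/2})$ for every $K\le\sqrt n$ (Corollary 4.1). The detection threshold against mixture alternatives is $(nK)^{-1/4}$ (Corollary 4.2). The upper bounds on the error also hold for the derandomized test (Corollary 4.3).

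The main tool is an Edgeworth expansion, with an absolute constant, for self-normalized degenerate $U$-statistics of independent variables that need not be identically distributed (Theorem 3.5).

### 1.2. Related Work

To our knowledge, the growth condition in [2, Theorem 4.3] has not been relaxed before. Song et al. [18] recently used the ECMMD to compare conditional generators, but their statistic is an average of independent scores and involves no graph. Nearest-neighbor quadratic forms in scalar residuals have been used for specification testing by Li, Li, and Liu [13].

For edge-count statistics in the unconditional two-sample problem, limit theorems with many neighbors were proved by Zhu and Chen [21], Kanekar [12], and Athreya et al. [1]. The last paper obtains the range $K=o(n)$ for balanced samples, notes that it cannot be enlarged in general, and leaves the precise rate open. Those statistics are built from exchangeable binary labels. Here the vertices carry heteroscedastic Hilbert-space-valued variables, and the variance is estimated.

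Given the covariates, the numerator of $T_n$ is a degenerate $U$-statistic, to which the theorem of de Jong [6] and its quantitative versions [7, 8, 16] apply. With a variance lower bound and enough moments, these give an error bound of order $\sqrt{K/n}$ when the variance is known. They give neither a matching lower bound nor the smaller error of the two-sided test. Edgeworth expansions for related kernel-smoothing statistics with scalar residuals are due to Fan and Linton [9] and Gao and Gijbels [10].

Our proofs borrow several ideas. Iterating Stein's method to find exact rates goes back, for Gaussian functionals, to Nourdin and Peccati [14]. Lemma A.1 is a form of the monotonicity argument of Shao and Zhang [17] (see also [20]), and the covariance identity used in Lemma A.2 has a counterpart in [7]. The studentization is removed by a randomized concentration inequality in the manner of Chen and Shao [4]. The cone and approximation arguments for the graph originate with Stone [19].

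## 2. The Nearest-Neighbor ECMMD Statistic

The responses take values in a Polish space $\mathcal X$ equipped with a kernel $\mathsf K$.

**Assumption 1.** The kernel $\mathsf K$ is measurable, positive definite, and characteristic, and its reproducing kernel Hilbert space $\mathcal H$ is separable. Moreover, $\mathbb E\,\mathsf K(X,X)^{1/2}+\mathbb E\,\mathsf K(Y,Y)^{1/2}<\infty$ and $\mathbb P(X\ne Y)>0$.

**Assumption 2.** The covariate $Z$ takes values in $\mathbb R^d$, and its law $P_Z$ has no atoms.

Assumption 1 is as in [2, Theorem 4.3]. Assumption 2 is implied by the requirement there that the distance between two independent copies of $Z$ have a continuous law. Put
$$\xi=\mathsf K(X,\cdot)-\mathsf K(Y,\cdot)\in\mathcal H,\qquad \mathrm{ECMMD}^2=\mathbb E\big\|\mathbb E[\xi\mid Z]\big\|^2 .$$
Since $\mathsf K$ is characteristic, $\mathbb P(\xi\neq0)>0$, and $H_0$ is equivalent to $\mathbb E[\xi\mid Z]=0$. For $q\in\{2,4\}$ we use the moment condition
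$$\mathbb E\Big[\big(\mathbb E[\|\xi\|^q\mid Z]\big)^2\Big]<\infty. \tag{$\mathrm M_q$}$$
By Jensen's inequality, $(\mathrm M_q)$ holds if $\mathbb E\,\mathsf K(X,X)^q+\mathbb E\,\mathsf K(Y,Y)^q<\infty$. Thus even $(\mathrm M_4)$ is weaker than the moment condition of [2].

Let $1\le K\le n-1$. For $u\ne v$, write $u\to v$ if $Z_v$ is one of the $K$ nearest neighbors of $Z_u$. Ties may be broken by any measurable rule based on the covariates. Let $A=(a_{uv})$, where $a_{uv}=\mathbf 1\{u\to v\}+\mathbf 1\{v\to u\}$ and $a_{uu}=0$. The quantities in [2, (4.1) and (4.5)] and their ratio are
$$\eta_n=\frac1{\sqrt{nK}}\sum_{u<v}a_{uv}\langle\xi_u,\xi_v\rangle,\qquad \hat\sigma_n^2=\frac1{nK}\sum_{u<v}a_{uv}^2\langle\xi_u,\xi_v\rangle^2,\qquad T_n=\frac{\eta_n}{\hat\sigma_n}, \tag{2.1}$$
with $0/0=0$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and set
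$$\rho_{n,K}=\sup_{z\in\mathbb R}\big|\mathbb P_{H_0}(T_n\le z)-\Phi(z)\big| .$$

Limits are taken along arbitrary sequences of pairs $(n,K)$ with $n\to\infty$. Unless stated otherwise, the constants $c,C>0$ may depend on $d$, the kernel, and the law of $(X,Y,Z)$. They never depend on $n$ or $K$.

## 3. Null Distribution of the ECMMD Statistic

### 3.1. When Is the Statistic Asymptotically Normal?

Our first result identifies the full range of $K$ in which Gaussian calibration is valid.

**Theorem 3.1.** *Let Assumptions 1 and 2 and $(\mathrm M_2)$ hold. Then, under $H_0$,*
$$\rho_{n,K}\to0\quad\text{if and only if}\quad K/n\to0 .$$

The moment exponent is optimal, and no choice of $K\ge2$ compensates for a smaller one.

**Proposition 3.2.** *For every $p\in(0,2)$ there are a kernel and a null distribution satisfying Assumptions 1 and 2, with $\mathbb E\,\mathsf K(X,X)^p<\infty$, such that $\liminf\rho_{n,K}>0$ along every sequence with $2\le K\le n-1$.*

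Both results are proved in Appendix D.

### 3.2. An Edgeworth Expansion and the Exact Rate

Let $\Sigma(z)=\mathbb E[\xi\otimes\xi\mid Z=z]$ and $\Sigma_u=\Sigma(Z_u)$. Define
$$\sigma_n^2=\frac1{nK}\sum_{u<v}a_{uv}^2\operatorname{tr}(\Sigma_u\Sigma_v),\qquad \Theta_n=\frac1{nK^2}\sum_{u,v,w}a_{uv}a_{vw}a_{wu}\operatorname{tr}(\Sigma_u\Sigma_v\Sigma_w).$$
Under $H_0$, $\sigma_n^2$ is the variance of $\eta_n$ given the covariates. The weighted triangle count $\Theta_n$ determines the skewness coefficient
$$\kappa_{n,K}=\sqrt{K/n}\;\mathbb E\big[\Theta_n/\sigma_n^3\big].$$

**Theorem 3.3.** *Let Assumptions 1 and 2 and $(\mathrm M_4)$ hold. Then, under $H_0$, for all $1\le K\le n-1$ we have $|\kappa_{n,K}|\le C\sqrt{K/n}$ and*
$$\sup_{z\in\mathbb R}\Big|\mathbb P(T_n\le z)-\Phi(z)-\frac{\kappa_{n,K}}6(1-z^2)\varphi(z)\Big|\le C\Big(\frac Kn+\frac1{\sqrt n}\Big). \tag{3.1}$$

Appendix C contains the proof. A $K$-NN graph with large $K$ always has many triangles, which prevents the correction term from vanishing. This leads to the exact rate (see Appendix E).

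**Theorem 3.4.** *Under the conditions of Theorem 3.3, the following hold.*

1. *For all $1\le K\le n-1$, $\rho_{n,K}\le C\sqrt{K/n}$. There is a constant $K_0$ such that $\rho_{n,K}\ge c\sqrt{K/n}$ for all $K_0\le K\le n-1$.*
2. *If $Z$ has a Lebesgue density, $K\to\infty$, and $K/n\to0$, then*
$$\sqrt{\frac nK}\,\rho_{n,K}\to\frac{p_d}{3\sqrt\pi}\cdot\frac{\tau_3}{\tau_2^{3/2}},\qquad \tau_j=\mathbb E\operatorname{tr}\big(\Sigma(Z)^j\big).$$
*Here $p_d$ is the probability that two independent uniform points of the unit ball of $\mathbb R^d$ are within distance $1$.*

We do not claim that $(\mathrm M_4)$ is necessary for this rate, or that the remainder in (3.1) is optimal for every $K$.

### 3.3. Self-Normalized Degenerate $U$-Statistics

Theorem 3.3 follows by conditioning on the covariates and applying a general result. Let $\zeta_1,\dots,\zeta_n$ be independent random elements, and let $\mathbb E_u$ denote integration over $\zeta_u$. Let $h_{uv}=h_{vu}\in L^4$ be a real function of $(\zeta_u,\zeta_v)$, with $h_{uu}=0$ and $\mathbb E_uh_{uv}=0$ for all $u,v$. Put
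$$Q=\sum_{u<v}h_{uv},\qquad V^2=\sum_{u<v}h_{uv}^2,\qquad \kappa=\sum_{u,v,w}\mathbb E[h_{uv}h_{vw}h_{wu}].$$
With $b_{uv}=\|h_{uv}\|_4$ and $B=(b_{uv})$, define
$$\beta^2=\sum_u\Big(\sum_vb_{uv}^2\Big)^2,\qquad \varepsilon^2=\operatorname{tr}(B^4).$$

**Theorem 3.5.** *Suppose $\mathbb EQ^2=1$. Then $\beta\le\varepsilon$ and $|\kappa|\le\sqrt2\min(\varepsilon,2)$. Moreover, for an absolute constant $C$,*
$$\sup_{z\in\mathbb R}\Big|\mathbb P(Q/V\le z)-\Phi(z)-\frac\kappa6(1-z^2)\varphi(z)\Big|\le C(\beta+\varepsilon^2).$$

For the ECMMD statistic, $\beta$ is at most of order $n^{-1/2}$ and $\varepsilon$ is at most of order $\sqrt{K/n}$. The proof, in Appendix A, has three steps.

- Stein's method expresses the Gaussian approximation error, up to $O(\beta)$, as a covariance with a second degenerate $U$-statistic of size $O(\varepsilon)$.
- A further application of Stein's method evaluates this covariance up to $O(\beta+\varepsilon^2)$.
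- Dividing by $V$ changes the distribution function by $O(\beta+\varepsilon^2)$.

**Remark 3.6.** Theorem 3.5 also gives a bound for covariates in any metric space. Suppose $\mathsf K(x,x)\le1$, and let $d_{\max}$ be the largest in-degree. Then $\operatorname{tr}A^4\le\|A\|_{\rm op}^2\operatorname{tr}A^2\le(4Kd_{\max})(4nK)$ and $|\langle\xi_u,\xi_v\rangle|\le4$. Hence, under $H_0$ and given the covariates, the Kolmogorov distance between $T_n$ and $N(0,1)$ is at most an absolute constant times $\sigma_n^{-2}\sqrt{d_{\max}/n}$.

## 4. Applications to the ECMMD Test

The test of [2] rejects when $|T_n|>z_{\alpha/2}$, the upper $\alpha/2$ normal quantile. The correction in (3.1) is an even function of $z$, so it cancels between the two tails. This gives the following.

**Corollary 4.1.** *Under the conditions of Theorem 3.3, for all $1\le K\le n-1$,*
$$\sup_{0<\alpha<1}\big|\mathbb P_{H_0}(|T_n|>z_{\alpha/2})-\alpha\big|\le C\big(K/n+n^{-1/2}\big).$$

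The next result quantifies the gain in power from a larger $K$. Let $P$ satisfy $H_0$, let $P'$ violate it, and suppose they have the same covariate law. Then the ECMMD of $P_n=(1-\delta_n)P+\delta_nP'$ is $\delta_n$ times that of $P'$.

**Corollary 4.2.** *Let $P$ and $P'$ satisfy Assumptions 1 and 2 and $(\mathrm M_2)$. If $K=o(n)$ and $\delta_n\in[0,1]$, then*
$$\mathbb P_{P_n}(|T_n|>z_{\alpha/2})\to\begin{cases}\alpha&\text{if }\delta_n(nK)^{1/4}\to0,\\ 1&\text{if }\delta_n(nK)^{1/4}\to\infty.\end{cases}$$

The case $\delta_n=1$ gives consistency against fixed alternatives for all $K=o(n)$. In the range of [2], the threshold $(nK)^{-1/4}$ is of larger order than $n^{-45/176}$. In the range of Theorem 3.1, it comes arbitrarily close to $n^{-1/2}$.

Finally, the derandomized test of [2, Section 5.3] draws $X_u^{(1)},\dots,X_u^{(M)}$ from $P_{X|Z=Z_u}$, conditionally independently of each other and of $Y_u$. It replaces $\langle\xi_u,\xi_v\rangle$ in (2.1) by
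$$\bar{\mathsf H}_{uv}=\frac1M\sum_{i=1}^M\langle\xi_u^{(i)},\xi_v^{(i)}\rangle,\qquad \xi_u^{(i)}=\mathsf K(X_u^{(i)},\cdot)-\mathsf K(Y_u,\cdot).$$
Its asymptotic normality was proved in [2] for $K=o(n^{1/44})$ and $M\to\infty$.

**Corollary 4.3.** *Let $(X^{(1)},Y,Z)$ satisfy the conditions of Theorem 3.3. Then the upper bound in Theorem 3.4(1) and the bound in Corollary 4.1 hold for the derandomized statistic, with constants independent of $M\ge1$.*

Corollaries 4.2 and 4.3 are proved in Appendix F.

## References

[1] S. Athreya, B. B. Bhattacharya, Y. Dahiya, K. Das, S. Ghoshal, S. Maniyar, and E. S. Roy. Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215, 2026.

[2] A. Chatterjee, Z. Niu, and B. B. Bhattacharya. A kernel-based conditional two-sample test using nearest neighbors (with applications to calibration, regression curves, and simulation-based inference). arXiv:2407.16550, 2024.

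[3] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[4] L. H. Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13, 2007.

[5] H. E. Daniels. The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London A*, 183, 1945.

[6] P. de Jong. A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields*, 75, 1987.

[7] C. Döbler. The Berry–Esseen bound in de Jong's CLT. arXiv:2307.03189, 2023.

[8] C. Döbler and G. Peccati. Quantitative de Jong theorems in any dimension. *Electron. J. Probab.*, 22, 2017.

[9] Y. Fan and O. Linton. Some higher-order theory for a consistent non-parametric model specification test. *J. Statist. Plann. Inference*, 109, 2003.

[10] J. Gao and I. Gijbels. Bandwidth selection in nonparametric kernel testing. *J. Amer. Statist. Assoc.*, 103, 2008.

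[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] R. R. Kanekar. Power properties of the two-sample test based on the nearest neighbors graph. Preprint, 2025.

[13] H. Li, Q. Li, and R. Liu. Consistent model specification tests based on $k$-nearest-neighbor estimation method. *J. Econometrics*, 194, 2016.

[14] I. Nourdin and G. Peccati. Stein's method and exact Berry–Esseen asymptotics for functionals of Gaussian fields. *Ann. Probab.*, 37, 2009.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] N. Privault and G. Serafin. Berry–Esseen bounds for functionals of independent random variables. arXiv:2010.04387, 2020.

[17] Q.-M. Shao and Z.-S. Zhang. Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.*, 47, 2019.

[18] Y. Song, X. Ma, Y. Yang, and X. Shao. Comparing and ranking conditional generative models via expected conditional maximum mean discrepancy. arXiv:2612.17659, 2026.

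[19] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5, 1977.

[20] Z.-S. Zhang. Berry–Esseen bounds for generalized $U$-statistics. arXiv:2104.03479, 2021.

[21] Y. Zhu and H. Chen. Limiting distributions of graph-based test statistics on sparse and dense graphs. arXiv:2108.07446, 2021.

## Appendix A. Proof of Theorem 3.5

In this appendix the constants in $\lesssim$ and $O(\cdot)$ are absolute. Let $\zeta'$ be an independent copy of $\zeta=(\zeta_u)$, and let $\mathbb E'$ denote integration over $\zeta'$. For $F=F(\zeta)$, let $F^{(u)}$ be obtained by replacing $\zeta_u$ with $\zeta'_u$. Write
$$\Delta_uF=F-F^{(u)},\qquad \nabla_uF=F-\mathbb E_uF,\qquad D_u=\Delta_uQ,\qquad r_u^2=\sum_vb_{uv}^2 .$$
By *the swap* we mean the measure-preserving exchange of $\zeta_u$ and $\zeta_u'$.

Call $G=\sum_{u<v}g_{uv}$ a *form* if its kernels satisfy the conditions imposed on $h_{uv}$, apart from the normalization. These kernels are orthogonal, $\nabla_uG=\sum_vg_{uv}$, and $\sum_u\nabla_uG=2G$. The swap therefore gives
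$$\mathbb E[GF]=\frac14\sum_u\mathbb E[\Delta_uG\,\Delta_uF],\qquad F\in L^{4/3}. \tag{A.1}$$
We also have, for $v\ne w$ and $q\in\{2,4\}$,
$$\|\nabla_uG\|_4^4\le3\Big(\sum_v\|g_{uv}\|_4^2\Big)^2,\qquad \big\|\mathbb E_u[h_{uv}g_{uw}]\big\|_q\le\|h_{uv}\|_q\|g_{uw}\|_q . \tag{A.2}$$
The first bound holds because the $g_{uv}$ are independent and centered given $\zeta_u$. The second follows from Cauchy–Schwarz for $\mathbb E_u$, the independence of $\zeta_v$ and $\zeta_w$, and Jensen's inequality. In particular, $\sum_u\mathbb ED_u^4\lesssim\beta^2$.

Now $\beta^2=\sum_u(B^2)_{uu}^2\le\varepsilon^2$. Let $B_2=(\|h_{uv}\|_2)$, so that $\operatorname{tr}B_2^2=2$. By (A.2),
$$|\kappa|\le\sum_{v,w}(B_2)_{vw}(B_2^2)_{vw}\le(2\operatorname{tr}B_2^4)^{1/2}\le\sqrt2\min(\varepsilon,2).$$
The expansion is thus trivial if $\varepsilon>1$. From now on assume $\varepsilon\le1$, and put $\delta=\beta+\varepsilon^2$.

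Call $f$ *regular* if it is an indefinite integral of a specified function $f'$ with $|f'|\le1$ and total variation at most $2$. We use two lemmas, proved in Sections A.4 and A.5.

**Lemma A.1.** *Let $f$ be regular and $W=W(\zeta)$. For each $u$, let $J_u$ be a function of $(\zeta,\zeta_u')$ such that $|J_u|$ is invariant under the swap and $\mathbb E|J_u\Delta_uW|<\infty$. Then*
$$\Big|\sum_u\mathbb E\big[J_u\big(\Delta_uf(W)-f'(W)\Delta_uW\big)\big]\Big|\le4\,\mathbb E\Big|\sum_u\mathbb E'\big[|J_u|\Delta_uW\big]\Big| .$$

**Lemma A.2.** *There are forms $U_1=Q,U_2,U_3,U_4$ such that $\mathbb E[QU_2]=\kappa/2$ and the $(u,v)$ kernel of $U_j$ has $L^4$ norm at most $(B^j)_{uv}$. For $j\le3$, with $\Gamma_j=\frac14\sum_u\mathbb E'[D_u\Delta_uU_j]$, they satisfy*
$$\big\|\Gamma_j-\mathbb E[QU_j]-U_{j+1}\big\|_2\lesssim\beta,\qquad \Big\|\sum_u\mathbb E'\big[D_u|\Delta_uU_j|\big]\Big\|_2\lesssim\beta . \tag{A.3}$$

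The kernel bounds give $\|U_2\|_2\le\varepsilon$, $|\mathbb E[QU_3]|\le\varepsilon^2$, and $\|U_4\|_2\le(\operatorname{tr}B^8)^{1/2}\le\varepsilon^2$. Hence
$$\|\Gamma_1-1\|_2\lesssim\varepsilon,\qquad\|\Gamma_3\|_2\lesssim\delta . \tag{A.4}$$
Combining (A.1), Lemma A.1 with $J_u=\Delta_uU_j$ and $W=Q$, and (A.3), we obtain for regular $f$
$$\mathbb E[U_jf(Q)]=\mathbb E[\Gamma_jf'(Q)]+O(\beta),\qquad j\le3. \tag{A.5}$$

### A.1. The First-Order Error

Let $N\sim N(0,1)$. The function $f_z(w)=\Phi(w\wedge z)(1-\Phi(w\vee z))/\varphi(w)$ solves Stein's equation
$$f_z'(w)-wf_z(w)=\mathbf 1\{w\le z\}-\Phi(z),$$
which we also use to define $f'_z(z)$. It is standard that $0<f_z\le1$ and that $wf_z(w)$ increases continuously from $\Phi(z)-1$ to $\Phi(z)$ [3, Lemma 2.3]. Thus there is a probability measure $\nu_z$ with
$$f_z'(w)=\mathbf 1\{w\le z\}-\int\mathbf 1\{w\le t\}\,\nu_z(dt). \tag{A.6}$$
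In particular, $f_z$ is regular. It is also unimodal, so its own total variation is at most $2$. Multiplying Stein's equation by $w$ and by $w^3-3w$, and integrating by parts against $\varphi$, gives
$$\mathbb Ef_z(N)=\varphi(z),\qquad\mathbb E[Nf_z'(N)]=\tfrac13(z^2-1)\varphi(z). \tag{A.7}$$

Write $U=U_2$. By (A.5) and (A.3) with $j=1$,
$$\mathbb P(Q\le z)-\Phi(z)=\mathbb E[(1-\Gamma_1)f_z'(Q)]+O(\beta)=-\mathbb E[Uf_z'(Q)]+O(\beta). \tag{A.8}$$
The right side is $O(\varepsilon)$, uniformly in $z$. Since $f_z$ has total variation at most $2$, it follows that
$$\mathbb Ef_z(Q)=\varphi(z)+O(\varepsilon). \tag{A.9}$$

### A.2. Evaluating the Correction

Let $f=f_z$ and $\bar U_u=(U+U^{(u)})/2$. Then
$$\Delta_u(Uf(Q))=\bar U_u\Delta_uf(Q)+\tfrac12\big(f(Q)+f(Q^{(u)})\big)\Delta_uU.$$
Since $D_u\Delta_uU$ is invariant under the swap, (A.1) yields
$$\mathbb E[QUf(Q)]=\frac14\sum_u\mathbb E[\bar U_uD_u\Delta_uf(Q)]+\mathbb E[\Gamma_2f(Q)]. \tag{A.10}$$

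Apply Lemma A.1 to the first term, with $J_u=\bar U_uD_u$ and $W=Q$. In both the main term and the error bound, replacing $\bar U_u$ by $U$ costs at most a constant times
$$\sum_u\mathbb E[D_u^2|\Delta_uU|]\le\Big(\sum_u\mathbb ED_u^4\Big)^{1/2}\big(4\,\mathbb EU^2\big)^{1/2}\lesssim\beta\varepsilon .$$
After this replacement, the error bound is at most a constant times $\|U\|_2\|\sum_u\mathbb E'[D_u|D_u|]\|_2\lesssim\varepsilon\beta$. So the first term in (A.10) equals
$$\mathbb E[U\Gamma_1f'(Q)]+O(\beta)=\mathbb E[Uf'(Q)]+O(\delta),$$
where we used $\|U\|_2\|\Gamma_1-1\|_2\lesssim\varepsilon^2$.

For the second term, (A.3) gives
$$\mathbb E[\Gamma_2f(Q)]=\frac\kappa2\mathbb Ef(Q)+\mathbb E[U_3f(Q)]+O(\beta).$$
Here $\mathbb E[U_3f(Q)]=O(\delta)$ by (A.5) and (A.4). Also $\kappa\,\mathbb Ef(Q)=\kappa\varphi(z)+O(\varepsilon^2)$ by (A.9). Using $\mathbb EU=0$ and Stein's equation, we conclude that, uniformly in $z$,
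$$\mathbb E[U\mathbf 1\{Q\le z\}]=\mathbb E[Uf'(Q)]-\mathbb E[QUf(Q)]=-\frac\kappa2\varphi(z)+O(\delta).$$

Since $-\varphi(z)=\mathbb E[N\mathbf 1\{N\le z\}]$, the representation (A.6) turns this into
$$\mathbb E[Uf_z'(Q)]=\frac\kappa2\mathbb E[Nf'_z(N)]+O(\delta).$$
Together with (A.7) and (A.8), this proves
$$\mathbb P(Q\le z)=\Phi(z)+\frac\kappa6(1-z^2)\varphi(z)+O(\delta). \tag{A.11}$$

### A.3. Self-Normalization

We have $\mathbb EV^2=1$ and $\|\Delta_u(V^2)\|_2\le2r_u^2$. By the Efron–Stein inequality, for any value of $\varepsilon$,
$$\mathbb E(V^2-1)^2\le\frac12\sum_u\|\Delta_u(V^2)\|_2^2\le2\beta^2 . \tag{A.12}$$
Next, (A.1) with $F=Q^3$ and the inequality $x^2+xy+y^2\le\frac32(x^2+y^2)$ give
$$\mathbb EQ^4\le3\,\mathbb E[\Gamma_1Q^2]\le3\|\Gamma_1\|_2\|Q\|_4^2.$$
Hence $\mathbb EQ^4\lesssim1$ and $\mathbb E[\Gamma_1Q^2]\lesssim1$.

Put $\theta=\min(|V^2-1|,1)$ and $R=|Q|\theta$. If $|V^2-1|\le1/2$, then $V(V+1)\ge1$, so $|Q/V-Q|\le R$. Therefore, with $I=\mathbf 1\{Q-R\le z<Q+R\}$,
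$$|\mathbb P(Q/V\le z)-\mathbb P(Q\le z)|\le\mathbb EI+8\beta^2\le2\,\mathbb E[\Gamma_1I]+O(\varepsilon^2). \tag{A.13}$$
The last step uses $\Gamma_1\ge0$ and $\mathbb P(\Gamma_1<1/2)\lesssim\varepsilon^2$.

Since $|\Delta_uR|\le|D_u|\theta^{(u)}+|Q||\Delta_u(V^2)|$, the swap and Cauchy–Schwarz give
$$\sum_u\mathbb E|D_u\Delta_uR|\le4\,\mathbb E[\Gamma_1\theta]+2\beta\big(4\,\mathbb E[\Gamma_1Q^2]\big)^{1/2}\lesssim\beta .$$
Now take the regular function $f(w)=(w-z)_+$, with $f'(w)=\mathbf 1\{w>z\}$. Apply (A.1) and Lemma A.1 with $J_u=D_u$ and $W=Q\pm R$. By the last display and (A.3),
$$\mathbb E[Qf(Q\pm R)]=\mathbb E[\Gamma_1f'(Q\pm R)]+O(\beta).$$
Subtract the two identities. Since $f'(Q+R)-f'(Q-R)=I$ and $0\le f(Q+R)-f(Q-R)\le2R$, we get
$$\mathbb E[\Gamma_1I]\le2\,\mathbb E[Q^2\theta]+O(\beta)\lesssim\beta .$$
With (A.11) and (A.13), this proves Theorem 3.5. ∎

### A.4. Proof of Lemma A.1

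Let $\omega(x)\in[0,2]$ be the total variation of $f'$ on $(-\infty,x]$. For all $x,y$,
$$|f(x)-f(y)-(x-y)f'(x)|\le(x-y)(\omega(x)-\omega(y)).$$
The left side of the asserted inequality is therefore at most
$$\sum_u\mathbb E\big[|J_u|\Delta_uW\,\Delta_u\omega(W)\big]=2\,\mathbb E\Big[\omega(W)\sum_u\mathbb E'\big[|J_u|\Delta_uW\big]\Big].$$
The equality holds because $|J_u|\Delta_uW$ changes sign under the swap. Now use $0\le\omega\le2$. ∎

### A.5. Proof of Lemma A.2

Suppose $G=U_j$ has been constructed, with kernels $g_{uv}$ satisfying $\|g_{uv}\|_4\le c_{uv}:=(B^j)_{uv}$. Define
$$U_{j+1}=\frac12\sum_{v\ne w}\sum_u\mathbb E_u[h_{uv}g_{uw}].$$
Each summand is a function of $(\zeta_v,\zeta_w)$ that is annihilated by $\mathbb E_v$ and $\mathbb E_w$, so $U_{j+1}$ is a form. By (A.2), its kernels have $L^4$ norms at most $(B^{j+1})_{vw}$. Orthogonality gives $\mathbb E[QU_2]=\kappa/2$.

Since $\|B\|_{\rm op}^4\le\varepsilon^2\le1$, each row of $B^j$ has Euclidean norm at most that of the same row of $B$. That is,
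$$\sum_vc_{uv}^2\le r_u^2 . \tag{A.14}$$

Let $\psi_u$ denote either $\mathbb E'[D_u|\Delta_uG|]$ or $\nabla_u(\nabla_uQ\,\nabla_uG)$. We claim that
$$\Big\|\sum_u\psi_u\Big\|_2\lesssim\beta. \tag{A.15}$$
In both cases $\mathbb E_u\psi_u=0$; in the first case this follows from the swap. The operators $\nabla_u$ are commuting orthogonal projections, so $\mathbb E[\psi_u\psi_v]=\mathbb E[\nabla_v\psi_u\,\nabla_u\psi_v]$. Consequently,
$$\Big\|\sum_u\psi_u\Big\|_2^2\le\sum_{u,v}\|\nabla_v\psi_u\|_2^2 .$$

By (A.2) and (A.14), $\|\psi_u\|_2\lesssim r_u^2$. For $v\ne u$, define $\psi_{u,v}$ in the same way as $\psi_u$, after deleting $h_{uv}$ from $Q$ and $g_{uv}$ from $G$. This variable does not depend on $\zeta_v$. Hence, by Hölder's inequality and (A.2),
$$\|\nabla_v\psi_u\|_2\le\|\psi_u-\psi_{u,v}\|_2\lesssim(b_{uv}+c_{uv})r_u .$$
Summing the squares and using (A.14) gives (A.15). The first choice of $\psi_u$ proves the second bound in (A.3).

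For the first bound, take the second choice of $\psi_u$ and note that
$$\mathbb E'[D_u\Delta_uG]=\nabla_uQ\,\nabla_uG+\mathbb E_u[\nabla_uQ\,\nabla_uG].$$
It follows that
$$\Gamma_j=\frac14\sum_u\psi_u+U_{j+1}+\frac12\sum_v\Big(\sum_u\mathbb E_u[h_{uv}g_{uv}]\Big).$$
The last term is a sum over $v$ of independent variables. Its mean is $\mathbb E[QG]$, and its variance is at most $\sum_v(\sum_ub_{uv}c_{uv})^2\le\sum_vr_v^4=\beta^2$. ∎

## Appendix B. Properties of the Nearest-Neighbor Graph

Partition $\mathbb R^d\setminus\{0\}$ into $\gamma=\gamma_d$ cones such that any two vectors in the same cone make an angle less than $\pi/3$. Let $d_u$ be the in-degree of $u$, and put $\Lambda=(1+\gamma)K$.

**Lemma B.1.** *Under Assumption 2, the following hold.*

1. *Almost surely, $d_u\le\gamma K$ and $(A^3)_{uu}\ge d_u^2/\gamma-d_u$ for all $u$. In particular, the row sums and the operator norm of $A$ are at most $\Lambda$.*
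2. *Let $1\le p<\infty$, and let $f\in L^p(P_Z)$ take values in a separable Hilbert space. If $K/n\to0$, then*
$$\frac1{nK}\mathbb E\sum_{u,v}a_{uv}\|f(Z_u)-f(Z_v)\|^p\to0 .$$
3. *Let $F_0$ be a Borel set with $P_Z(F_0)>0$. With probability at least $1-Ce^{-cn}$, at least $cnK$ directed edges have both endpoints in $F_0$. Here the constants may depend on $F_0$.*

*Proof.* (1) The covariates are almost surely distinct. Suppose $v\ne w$, $v\to u$, $w\to u$, the vectors $Z_v-Z_u$ and $Z_w-Z_u$ lie in the same cone, and $\|Z_v-Z_u\|\le\|Z_w-Z_u\|$. Then $\|Z_w-Z_v\|<\|Z_w-Z_u\|$, so $w\to v$.

Thus the $d_{u,i}$ in-neighbors of $u$ in the $i$th cone are pairwise adjacent. A farthest one points to $u$ and to all the others, so $d_{u,i}\le K$. Also,
$$(A^3)_{uu}\ge\sum_id_{u,i}(d_{u,i}-1)\ge d_u^2/\gamma-d_u.$$

(2) Almost surely, every ball around $Z_1$ has positive mass. Hence the distance from $Z_1$ to its $K$th neighbor tends to zero in probability. This proves the claim for bounded Lipschitz $f$. Such functions are dense in $L^p(P_Z)$, and by (1) the expression is always at most $2^p(1+\gamma)\mathbb E\|f(Z)\|^p$. The general case follows by approximation.

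(3) Choose a compact set $F\subseteq F_0\cap\operatorname{supp}P_Z$ with $\pi_0=P_Z(F)>0$. Choose $r>0$ such that its closed $r$-neighborhood $F^r$ satisfies $P_Z(F^r\setminus F)\le\pi_0/(8\gamma)$. Cover $F$ by finitely many balls of radius $r/2$ centered in $F$. Each has mass at least $3c_0$, for some $c_0>0$.

By Hoeffding's inequality, the following hold with probability at least $1-Ce^{-cn}$:

- each ball contains at least $2c_0n$ sample points;
- $F$ contains at least $\pi_0n/2$ sample points;
- $F^r\setminus F$ contains at most $\pi_0n/(4\gamma)$ sample points.

On this event, if $K\le c_0n$, every edge starting in $F$ ends in $F^r$. By (1), at most $\pi_0nK/4$ edges end in $F^r\setminus F$. So at least $\pi_0nK/4$ edges lie within $F$.

This argument holds however ties are broken. If $K>c_0n\ge1$, apply it to a $\lfloor c_0n\rfloor$-NN subgraph and use $\lfloor c_0n\rfloor\ge c_0K/2$. Smaller $n$ are covered by enlarging $C$. ∎

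Let $\mathcal S$ be the self-adjoint operator on $\mathcal H^n$ with blocks $a_{uv}\Sigma_u^{1/2}\Sigma_v^{1/2}$.

**Lemma B.2.** *Suppose Assumption 2 holds and $0<\mathbb E\|\xi\|^2<\infty$. There are a constant $c_1>0$ and an event $\mathcal E_n$, determined by the covariates, such that $\mathbb P(\mathcal E_n^c)\le Ce^{-cn}$ and, on $\mathcal E_n$,*
$$\sigma_n\ge c_1,\qquad\|\mathcal S\|_{\rm op}\ge c_1K.$$

*Proof.* Choose a unit vector $e$ with $\mathbb E\langle\xi,e\rangle^2>0$, and a nonzero point $x_0$ in the support of the law of $\Sigma(Z)^{1/2}e$. The set
$$F_0=\{z:\|\Sigma(z)^{1/2}e-x_0\|\le\|x_0\|/4\}$$
has positive mass. For $z,z'\in F_0$,
$$\big(\operatorname{tr}(\Sigma(z)\Sigma(z'))\big)^{1/2}=\|\Sigma(z')^{1/2}\Sigma(z)^{1/2}\|_{\rm HS}\ge\langle\Sigma(z)^{1/2}e,\Sigma(z')^{1/2}e\rangle\ge\tfrac7{16}\|x_0\|^2 .$$
Let $\mathcal E_n$ be the event in Lemma B.1(3). All terms of $\sigma_n^2$ are nonnegative, which gives the first bound. For the second, the vector $x=(e\,\mathbf 1\{Z_u\in F_0\})_u$ satisfies $\|x\|^2\le n$ and $\langle x,\mathcal Sx\rangle\ge cnK$. ∎

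## Appendix C. Proof of Theorem 3.3

We use only Assumption 2 and the facts that $\xi$ is conditionally centered, is not almost surely zero, and satisfies $(\mathrm M_4)$. The result therefore applies to any Hilbert-space-valued $\xi$ with these properties.

Let $m_u=(\mathbb E[\|\xi_u\|^4\mid Z_u])^{1/2}$ and $\bar m=n^{-1}\sum_um_u^4$. By $(\mathrm M_4)$, $\mathbb E\bar m$ is a finite constant. Condition on the covariates. When $s=\sqrt{nK}\sigma_n>0$, apply Theorem 3.5 to
$$h_{uv}=a_{uv}\langle\xi_u,\xi_v\rangle/s .$$
Then $Q/V=T_n$, $\kappa=\sqrt{K/n}\,\Theta_n/\sigma_n^3$, and $b_{uv}\le a_{uv}\sqrt{m_um_v}/s$. Set $\kappa=0$ when $s=0$, so that $\kappa_{n,K}=\mathbb E\kappa$.

Bound each product of four $m$'s by the mean of their fourth powers. Since $a_{uv}\le2$ and the row sums of $A$ are at most $\Lambda$,
$$s^4\beta^2\le\sum_{u,v,w}a_{uv}^2a_{uw}^2m_u^2m_vm_w\le4\Lambda^2n\bar m,$$
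$$s^4\varepsilon^2\le\sum_{u,v,w,x}a_{uv}a_{vw}a_{wx}a_{xu}\,m_um_vm_wm_x\le2\Lambda^3n\bar m .$$
On $\mathcal E_n$ these give $\beta^2\le C\bar m/n$ and $\varepsilon^2\le C\bar mK/n$. Off $\mathcal E_n$, the conditional error in the expansion is bounded by an absolute constant, because $|\kappa|\le2\sqrt2$. Taking expectations proves (3.1).

The same bounds give
$$\mathbb E\kappa^2\le CK/n, \tag{C.1}$$
and hence $|\kappa_{n,K}|\le C\sqrt{K/n}$. ∎

For later use, (A.12) and the bound on $s^4\beta^2$ also give
$$\mathbb E(\hat\sigma_n^2-\sigma_n^2)^2\le C/n. \tag{C.2}$$

## Appendix D. Proofs of Theorem 3.1 and Proposition 3.2

Define the norm $\|\xi\|_*=\big(\mathbb E[(\mathbb E[\|\xi\|^2\mid Z])^2]\big)^{1/4}$. Conditional centering does not increase it.

**Lemma D.1.** *Let $(\xi_u,\xi_u^\circ,Z_u)$ be i.i.d., let Assumption 2 hold, and mark quantities built from $\xi^\circ$ by the same superscript. If $\xi$ and $\xi^\circ$ are conditionally centered, then each of*
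$$\mathbb E(\eta_n-\eta_n^\circ)^2,\qquad\mathbb E(\hat\sigma_n-\hat\sigma_n^\circ)^2,\qquad\mathbb E(\sigma_n-\sigma_n^\circ)^2$$
*is at most $C_d\|\xi-\xi^\circ\|_*^2(\|\xi\|_*^2+\|\xi^\circ\|_*^2)$, where $C_d$ depends only on $d$. The bound for $\hat\sigma_n$ does not require centering.*

*Proof.* Each of the three quantities is at most
$$\frac1{nK}\mathbb E\sum_{u<v}a_{uv}^2\big(\langle\xi_u-\xi_u^\circ,\xi_v\rangle+\langle\xi^\circ_u,\xi_v-\xi_v^\circ\rangle\big)^2 .$$
This follows from orthogonality for the first, and from the triangle inequality for the others. Now apply Cauchy–Schwarz in $\mathcal H$ and condition on the covariates. The claim follows from $a_{uv}^2\le2a_{uv}$ and
$$\mathbb E\sum_{u,v}a_{uv}f(Z_u)g(Z_v)\le\Lambda n\|f\|_{L^2(P_Z)}\|g\|_{L^2(P_Z)},$$
which holds because $\|A\|_{\rm op}\le\Lambda$. ∎

### D.1. Proof of Theorem 3.1

Taking $\xi^\circ=0$ in Lemma D.1 shows that $\eta_n$, $\hat\sigma_n$, and $\sigma_n$ are bounded in $L^2$.

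Let $\xi^L$ be the conditional centering of $\xi\mathbf 1\{\|\xi\|\le L\}$. It is bounded, and $\|\xi-\xi^L\|_*\to0$ as $L\to\infty$, by dominated convergence. In particular, $\xi^L$ is not almost surely zero for large $L$, and Appendix C applies to it. By Lemma D.1,
$$\sup_{n,K}\big(\|\eta_n-\eta_n^L\|_2+\|\hat\sigma_n-\hat\sigma_n^L\|_2+\|\sigma_n-\sigma_n^L\|_2\big)\to0\qquad(L\to\infty). \tag{D.1}$$
Combining this with (C.2) for $\xi^L$ and Lemma B.2 for $\xi$, we obtain for every sequence $K$
$$\hat\sigma_n-\sigma_n\xrightarrow{P}0,\qquad\mathbb P(\sigma_n\ge c_1)\to1 . \tag{D.2}$$

*Sufficiency.* Let $K/n\to0$. For each large fixed $L$, Appendix C gives $T_n^L\Rightarrow N(0,1)$. When $\hat\sigma_n>0$,
$$T_n-T_n^L=\frac{\eta_n-\eta_n^L}{\hat\sigma_n}+T_n^L\,\frac{\hat\sigma_n^L-\hat\sigma_n}{\hat\sigma_n}.$$
By (D.1) and (D.2), $\lim_{L\to\infty}\limsup_n\mathbb P(|T_n-T_n^L|>t)=0$ for each $t>0$. Thus $T_n\Rightarrow N(0,1)$, which is equivalent to $\rho_{n,K}\to0$.

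*Necessity.* Suppose that $T_n\Rightarrow N(0,1)$ along a sequence with $K\ge c_2n$, where $c_2>0$. Put $\sigma_n^+=\max(\sigma_n,c_1)$. By (D.2), $\eta_n/\sigma_n^+\Rightarrow N(0,1)$.

Given the covariates, let $(\chi_u,\chi_u^L)$ be independent centered Gaussian pairs with the same joint covariance as $(\xi_u,\xi_u^L)$. Write $\eta_n(\chi)$ for $\eta_n$ computed from $\chi$. Lemma D.1 gives
$$\sup_{n,K}\|\eta_n(\chi)-\eta_n(\chi^L)\|_2\to0\qquad(L\to\infty).$$

For fixed $L$, replace $\xi^L_u$ by $\chi_u^L$ one index at a time. At each step the statistic is affine in the variable being replaced. By (A.2) and $\sum_va_{uv}^2\le2\Lambda$, its linear part has conditional $L^4$ norm at most $C_Ln^{-1/2}$. The first two moments match, so Taylor's formula gives
$$\big|\mathbb Ee^{it\eta_n^L/\sigma_n^+}-\mathbb Ee^{it\eta_n(\chi^L)/\sigma_n^+}\big|\le C_L|t|^3n^{-1/2}.$$
Letting $n\to\infty$ and then $L\to\infty$, we conclude that $G_n=\eta_n(\chi)/\sigma_n^+\Rightarrow N(0,1)$.

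Conditionally on the covariates, $G_n$ has the law of $\sum_j\lambda_j(N_j^2-1)$. Here the $N_j$ are independent standard normals, and the $\lambda_j$ are the eigenvalues of $\mathcal S/(2\sqrt{nK}\sigma_n^+)$. The conditional variance is at most $1$. Gaussian hypercontractivity, $\|G\|_6\le5\|G\|_2$ on the second chaos [11, Chapter 5], then gives $\mathbb EG_n^6\le5^6$. Hence $\mathbb EG_n^4\to3$.

On $\mathcal E_n$, however, the conditional variance equals $1$, and the conditional fourth moment is
$$3+48\sum_j\lambda_j^4\ge3+48\Big(\frac{c_1\sqrt{c_2}}{2\sigma_n}\Big)^4,$$
by Lemma B.2. Since $\sigma_n$ is bounded in probability and $\mathbb P(\mathcal E_n)\to1$, this gives $\liminf\mathbb EG_n^4>3$, a contradiction. ∎

### D.2. Proof of Proposition 3.2

Choose $\lambda\in(1/4,1/2)$ with $2\lambda p<1$. Let $Z$ be uniform on $(0,1)$, let $R$ be an independent uniform sign, and put
$$X=-Y=RZ^{-\lambda},\qquad\mathsf K(x,y)=xy+e^{-(x-y)^2}.$$
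This kernel is characteristic, because its discrepancy dominates that of the Gaussian kernel. The hypothesis $H_0$, Assumptions 1 and 2, and $\mathbb E\,\mathsf K(X,X)^p<\infty$ all hold.

With $x_u=Z_u^{-\lambda}\ge1$, we have $\langle\xi_u,\xi_v\rangle=R_uR_vk_{uv}$, where
$$k_{uv}=4x_ux_v+2e^{-(x_u-x_v)^2}-2e^{-(x_u+x_v)^2}\in[4x_ux_v,\,6x_ux_v].$$
Thus $T_n=\sum_{u<v}w_{uv}R_uR_v$, with $w_{uv}=a_{uv}k_{uv}/s\ge0$ and $s^2=\sum_{u<v}a_{uv}^2k_{uv}^2$. Bonami's inequality $\mathbb EF^4\le81(\mathbb EF^2)^2$ for quadratic polynomials in independent signs [15, Chapter 9] gives $\mathbb ET_n^4\le81$. It is therefore enough to bound
$$\mathbb ET_n^3=6\,\mathbb E\sum_{u<v<t}w_{uv}w_{vt}w_{tu}$$
away from zero.

By Daniels' theorem [5], the order statistics satisfy $Z_{(i)}\ge i/(2n)$ for all $i$ with probability $1/2$. By Markov's inequality, $\mathbb P(Z_{(K+1)}>8K/n)\le1/4$. So with probability at least $1/4$, both $Z_{(i)}\ge i/(2n)$ for all $i$ and $Z_{(K+1)}\le8K/n$. Work on this event.

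Adjacent vertices differ in rank by at most $K$. Since $2\lambda<1<4\lambda$,
$$s^2\le Cn^{4\lambda}\sum_{i<j\le i+K}(ij)^{-2\lambda}\le Cn^{4\lambda}\Big[\Big(\sum_{i\le2K}i^{-2\lambda}\Big)^2+K\sum_{i>K}i^{-4\lambda}\Big]\le CK^2(n/K)^{4\lambda}.$$
The $K+1$ smallest points are pairwise adjacent, because the $i$th has only $i-1$ points to its left. On these edges $k_{uv}\ge c(n/K)^{2\lambda}$, so $w_{uv}\ge c/K$. For $K\ge2$ they form $\binom{K+1}3\ge K^3/8$ triangles. Hence $\mathbb ET_n^3\ge c$. ∎

## Appendix E. Proof of Theorem 3.4

The upper bound follows directly from Theorem 3.3. Suppose now that $K\to\infty$ and $K/n\to0$. The remainder in (3.1) is then $o(\sqrt{K/n})$. Since $\sup_z|1-z^2|\varphi(z)=\varphi(0)$,
$$\sqrt{n/K}\,\rho_{n,K}=\frac{|\mathbb E[\Theta_n/\sigma_n^3]|}{6\sqrt{2\pi}}+o(1). \tag{E.1}$$
By (C.1), the variables $\Theta_n/\sigma_n^3$ are bounded in $L^2$, and hence uniformly integrable. Note also that $0<\tau_2,\tau_3<\infty$.

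We first show that
$$\sigma_n^2=\frac1{2nK}\sum_u(A^2)_{uu}\operatorname{tr}\Sigma_u^2+o_P(1),\qquad\Theta_n=\frac1{nK^2}\sum_u(A^3)_{uu}\operatorname{tr}\Sigma_u^3+o_P(1). \tag{E.2}$$
In Hilbert–Schmidt norm, $\mathbb E\|\Sigma(Z)\|^4<\infty$ and
$$|\operatorname{tr}(\Sigma_u\Sigma_v\Sigma_w)-\operatorname{tr}\Sigma_u^3|\le\|\Sigma_u\|\|\Sigma_v-\Sigma_u\|\|\Sigma_w\|+\|\Sigma_u\|^2\|\Sigma_w-\Sigma_u\| .$$
The weights $a_{uv}a_{vw}a_{wu}/(nK^2)$ are symmetric. Their sum over $w$ is at most $Ca_{uv}/(nK)$, and their sum over $v,w$ is at most $C/n$. Hölder's inequality and Lemma B.1(2) with $p=3$ now give the second relation in (E.2). The first follows in the same way with $p=2$.

### E.1. The Lower Bound

For integrable real $f$, Lemma B.1(2) and the law of large numbers give
$$\frac1{nK}\sum_ud_uf(Z_u)=\frac1{nK}\sum_{v\to u}f(Z_v)+o_P(1)=\mathbb Ef(Z)+o_P(1).$$
We have $(A^2)_{uu}\le2(K+d_u)$. By Lemma B.1(1) and $d_u^2\ge2Kd_u-K^2$, we also have $(A^3)_{uu}\ge(2Kd_u-K^2)/\gamma-\gamma K$. Substituting in (E.2),
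$$\sigma_n^2\le2\tau_2+o_P(1),\qquad\Theta_n\ge\tau_3/\gamma+o_P(1).$$
Uniform integrability and (E.1) give $\liminf\sqrt{n/K}\,\rho_{n,K}>0$.

If the lower bound in part (1) failed, there would be pairs $(n_j,K_j)$ with $K_j\ge j$ and $\rho_{n_j,K_j}\le j^{-1}\sqrt{K_j/n_j}$. Then $\rho_{n_j,K_j}\to0$, so Theorem 3.1 forces $K_j/n_j\to0$. This contradicts the preceding paragraph.

### E.2. The Asymptotic Constant

Let $Z$ have density $p$. We claim that
$$(A^2)_{11}/K\xrightarrow{P}4,\qquad(A^3)_{11}/K^2\xrightarrow{P}8p_d . \tag{E.3}$$

Condition on $Z_1=z$, where $z$ is a Lebesgue point with $p(z)>0$. Let $\mathbb B_r$ be the closed ball of radius $r$ about the origin. Choose $r$ so that $np(z)\operatorname{vol}(\mathbb B_r)=K$, and note that $r\to0$. Put
$$y_v=(Z_v-z)/r,\qquad\nu_n=K^{-1}\sum_v\delta_{y_v},\qquad\nu=\operatorname{vol}/\operatorname{vol}(\mathbb B_1).$$
For each bounded Borel set $S$, the mean of $\nu_n(S)$ tends to $\nu(S)$, and its variance is $O(1/K)$. Approximation by unions of cubes from a fine fixed grid has two consequences. First, $\nu_n\to\nu$ in probability, uniformly over balls contained in $\mathbb B_4$. Second, $\nu_n\otimes\nu_n\to\nu\otimes\nu$ in probability on each bounded Borel set with null boundary.

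Fix $t\in(0,1)$. With probability tending to one, the following hold.

- Every $y_v\in\mathbb B_2$ has its $K$th neighbor at a distance in $(1-t,1+t)$.
- No $v$ with $\|y_v\|>2$ satisfies $v\to1$. Indeed, the open ball of radius $2$ about $2y_v/\|y_v\|$ contains more than $K+1$ points, and all of them are closer to $y_v$ than the origin is.

On this event, every vertex adjacent to $1$ lies in $\mathbb B_2$. Moreover, for distinct $y_v,y_w\in\mathbb B_2$,
$$2\cdot\mathbf 1\{\|y_v-y_w\|\le1-t\}\le a_{vw}\le2\cdot\mathbf 1\{\|y_v-y_w\|\le1+t\}.$$
Sum these bounds over edges and triangles through vertex $1$, and let $t\downarrow0$. The diagonal terms contribute $O_P(1/K)$, so (E.3) follows.

Ties have probability zero, so the vertices are exchangeable. The ratios in (E.3) are bounded, by Lemma B.1(1). Dominated convergence, the law of large numbers, and (E.2) therefore give $\sigma_n^2\to2\tau_2$ and $\Theta_n\to8p_d\tau_3$ in probability. By uniform integrability and (E.1),
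$$\sqrt{n/K}\,\rho_{n,K}\to\frac{8p_d\tau_3}{6\sqrt{2\pi}\,(2\tau_2)^{3/2}}=\frac{p_d\,\tau_3}{3\sqrt\pi\,\tau_2^{3/2}}.\qquad∎$$

## Appendix F. Proofs for Section 4

### F.1. Proof of Corollary 4.2

Given $Z$, generate $\xi^0$ under $P$ and $\xi^1$ under $P'$. Using an independent coin, set $\xi=\xi^1$ with probability $\delta_n$, and $\xi=\xi^0$ otherwise. Then $(\xi,Z)$ has the law induced by $P_n$. Put
$$\mu=\mathbb E[\xi^1\mid Z],\qquad\tilde\xi=\xi-\delta_n\mu,\qquad\vartheta_n=\delta_n^2\sqrt{nK}.$$
The variable $\tilde\xi$ is conditionally centered, and
$$\|\tilde\xi-\xi^0\|_*\le\|\xi-\xi^0\|_*\le C\sqrt{\delta_n}.$$

Expanding the inner products,
$$\eta_n=\eta_n(\tilde\xi)+\frac{\delta_n}{\sqrt{nK}}\sum_u\Big\langle\tilde\xi_u,\sum_va_{uv}\mu_v\Big\rangle+\frac{\vartheta_n}{nK}\sum_{u\to v}\langle\mu_u,\mu_v\rangle .$$
The summands of the middle term are conditionally independent and centered. Its second moment is therefore at most
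$$\frac{\delta_n^2\Lambda}{nK}\,\mathbb E\sum_{u,v}a_{uv}\,\mathbb E[\|\tilde\xi_u\|^2\mid Z_u]\,\|\mu_v\|^2\le C\delta_n^2K=C\vartheta_n\sqrt{K/n}.$$
By Lemma B.1(2) and the law of large numbers, the last term is $\vartheta_n(\mathbb E\|\mu\|^2+o_P(1))$. Here $\mathbb E\|\mu\|^2>0$, because $P'$ violates $H_0$.

By Lemma D.1, $\eta_n(\tilde\xi)$ and $\hat\sigma_n$ are $O_P(1)$. Thus $T_n\to\infty$ in probability if $\vartheta_n\to\infty$.

If $\vartheta_n\to0$, then $\delta_n\to0$. Lemma D.1 and the expansion above give $\eta_n-\eta_n(\xi^0)\to0$ and $\hat\sigma_n-\hat\sigma_n(\xi^0)\to0$ in probability. Theorem 3.1 and (D.2), applied to $\xi^0$, now give $T_n\Rightarrow N(0,1)$. ∎

### F.2. Proof of Corollary 4.3

Condition on the covariates, and let $\Sigma_u$, $m_u$, and $\sigma_n$ refer to $\xi^{(1)}$. The kernels $\bar{\mathsf H}_{uv}$ are degenerate functions of the independent blocks $(X_u^{(1)},\dots,X_u^{(M)},Y_u)$. By Minkowski's inequality, their conditional $L^4$ norms are at most $\sqrt{m_um_v}$.

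Under $H_0$, the entries of a block are conditionally i.i.d. Hence $\mathbb E[\xi_u^{(i)}\otimes\xi_u^{(j)}\mid Z_u]=\Sigma_u/2$ for $i\ne j$, and
$$\mathbb E[\bar{\mathsf H}_{uv}^2\mid Z_u,Z_v]=\Big(\frac1M+\frac{M-1}{4M}\Big)\operatorname{tr}(\Sigma_u\Sigma_v)\ge\frac14\operatorname{tr}(\Sigma_u\Sigma_v).$$
The conditional variance of the numerator is thus at least $\sigma_n^2/4$. The bounds on $\beta$ and $\varepsilon$ in Appendix C therefore hold with constants independent of $M$.

Theorem 3.5 now gives an expansion of the form (3.1), with a coefficient of size $O(\sqrt{K/n})$, uniformly in $M$. Both asserted bounds follow from it. ∎
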